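\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xn}{x^\natural}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{On the critical tuning parameter for Lasso under the robust width property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H.~Zhang derived uniform error bounds for the Lasso and the Dantzig selector from the robust width property. His Lasso theorem needs a margin between the tuning parameter and the noise level. In this letter, we show that a margin is unavoidable, even for Gaussian noise, and we determine it. Consider $k$-sparse recovery with $M\times N$ matrices that have unit columns and the $(\rho,\alpha)$-robust width property. Let $\alpha<1$ and $r=\rho\sqrt{k(1-\alpha^2)}<1/2$ be fixed, let $k,N/k\to\infty$, and let $M/k$ grow like a power of $N/k$. Under standard Gaussian noise, the critical tuning parameter for the worst-case Lasso error is $\frac{1-r}{1-2r}\sqrt{2\log(N/k)}$. Between $\sqrt{2\log(N/k)}$ and this level the Lasso loses a power of $N/k$, whose exponent we compute, while the Dantzig selector keeps the usual rate. The same holds, with another explicit constant, under the restricted isometry condition $\delta_{tk}\le\delta$ for integers $t\ge2/(1-\delta)$. For bounded noise, Zhang's restriction on $\rho$ and his stability constant are optimal over general matrices. With unit columns, in the regime above, the restriction relaxes by exactly the factor $\sqrt{1-\alpha^2}$.
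\end{abstract}

\begin{keyword}
robust width property; Lasso; Dantzig selector; tuning parameter; lower bound
\end{keyword}
\end{frontmatter}

\section{Introduction}

A nearly sparse vector $\xn\in\R^N$ is commonly estimated from data $y=\Phi\xn+\omega\in\R^M$ by the Lasso
\begin{equation}\label{P}
\min\ \tfrac12\|\Phi x-y\|_2^2+\lambda\|x\|_1 \tag{$P_\lambda$}
\end{equation}
or by the Dantzig selector \cite{CT}
\begin{equation}\label{D}
\min\ \|x\|_1\quad\text{subject to}\quad\|\Phi^T(\Phi x-y)\|_\infty\le\lambda. \tag{$R_\lambda$}
\end{equation}
Cahill and Mixon \cite{CM} introduced the robust width property for constrained norm minimization, and H.~Zhang \cite{HZ} carried it over to these two models. Write $\sigma_k(x)$ for the $\ell_1$-distance from $x$ to the $k$-sparse vectors. By \cite[Theorem 1]{HZ}, if $\Phi$ has the $(\rho,\alpha)$-robust width property and $\|\Phi^T\omega\|_\infty\le\kappa\lambda$, then each solution $x^*$ of \eqref{P} obeys
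\begin{equation}\label{Z1}
\|x^*-\xn\|_2\le C_0\,\sigma_k(\xn)+C_1\lambda,
\end{equation}
with $C_1=(1+\kappa)/(\alpha^2\rho)$ and
\begin{equation}\label{Z2}
C_0=\Big(\frac{1-\kappa}{2\rho}-\sqrt k\Big)^{-1},\qquad\text{provided}\quad\rho\sqrt k<\frac{1-\kappa}2 .
\end{equation}
The companion theorem for \eqref{D} allows $\kappa=1$. Thus the Lasso alone is asked for a margin $1-\kappa$, whose size is tied to the width. It is natural to ask whether this margin is needed, especially when the noise is random.

Other analyses of the Lasso have a similar margin, which enters through the opening of a cone \cite{BRT}. For standard Gaussian noise, a large multiple of $\sqrt{2\log(N/k)}$ gives the rate $\sqrt{k\log(N/k)}$ under a restricted eigenvalue condition \cite{BLT}. The closest work is that of Bellec \cite{Bel}, who found a transition for the prediction error near $\lambda=\sqrt{2\log(N/k)}$. He also proved that the compatibility condition with cone constant one is necessary for fast prediction rates; see also \cite{vdG}. The sufficient conditions, however, use a cone that widens as the margin shrinks \cite[(1.9)]{Bel}. R.~Y.~Zhang \cite{RZ} recently obtained the sharp restricted isometry threshold for the Lasso when $\lambda$ is a large enough multiple of $\|\Phi^T\omega\|_\infty$. His counterexamples at that threshold are noiseless and do not determine the multiple. Lecu\'e and Shang \cite{LS} give matching bounds for a wide range of $\lambda$, for Gaussian designs with diagonal covariance.

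In this letter, we find the exact margin over classes of matrices with unit columns, defined by robust width or by restricted isometry (Definition \ref{classes}). Each class has an explicit constant $\mu\in(0,1)$. Let $k,N/k\to\infty$ and $M/k=(N/k)^{\beta+o(1)}$ with $0<\beta\le1$. For standard Gaussian noise and $\lambda=A\sqrt{2\log(N/k)}$, the worst-case expected Lasso error on $k$-sparse vectors is $O(\lambda\sqrt k)$ if $A>1/(1-\mu)$, and it equals
\[
\lambda\sqrt k\,(N/k)^{\min\{\beta,\ 1-A^2(1-\mu)^2\}+o(1)}\qquad\text{if }1\le A<\frac1{1-\mu}.
\]
The lower bound is the main contribution. It shows that the universal choice $\lambda=\sqrt{2\log N}$ can lose a power of $N$, however small the fixed restricted isometry constant is. We also find the exact margin for bounded noise and prove that both parts of \eqref{Z2} are optimal.

All spaces are real. A matrix is \emph{normalized} if its columns have unit $\ell_2$-norm. We write $z_S$ for the restriction of $z$ to an index set $S$, and $\one_S$ for the indicator vector of $S$. The restricted isometry constant $\delta_s(\Phi)$ is the maximum of $|\|\Phi z\|_2^2-1|$ over $s$-sparse unit vectors $z$.

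\section{Robust width}

\begin{definition}[\cite{CM}]
A matrix $\Phi$ has the $(\rho,\alpha)$-robust width property if $\|\Phi z\|_2\ge\alpha\|z\|_2$ whenever $\|z\|_2>\rho\|z\|_1$.
\end{definition}

\begin{definition}[\cite{FR}]
A matrix $\Phi$ has the $(\nu,B)$-robust null space property of order $k$ if $\|z_S\|_2\le\nu k^{-1/2}\|z_{S^c}\|_1+B\|\Phi z\|_2$ for all $z$ and all $|S|=k$.
\end{definition}

For $\nu\le1$, the second property gives
\begin{align}
\|z_S\|_1&\le\nu\|z_{S^c}\|_1+B\sqrt k\,\|\Phi z\|_2,\label{N1}\\
\|z\|_2&\le4k^{-1/2}\|z_{S^c}\|_1+3B\|\Phi z\|_2.\label{N2}
\end{align}
To get \eqref{N2}, apply the definition to the $k$ largest entries of $z$. The other entries have $\ell_2$-norm at most $k^{-1/2}\|z\|_1$, so $\|z\|_2\le2k^{-1/2}\|z\|_1+B\|\Phi z\|_2$. Then use \eqref{N1}.

For normalized matrices, robust width improves itself. The next lemma is similar in spirit to Oliveira's transfer principle \cite{Ol}, which starts from sparse vectors.

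\begin{lemma}\label{self}
Let $\Phi$ be normalized and have the $(\rho,\alpha)$-robust width property, where $\rho,\alpha\in(0,1)$. Then
\[
\|z\|_2\le\bar\rho\|z\|_1+\alpha^{-1}\|\Phi z\|_2\quad\text{for all }z,\qquad\bar\rho=\rho\sqrt{\frac{1-\alpha^2}{1-\alpha^2\rho^2}}.
\]
If $\bar r=\bar\rho\sqrt k<1$, then $\Phi$ has the robust null space property of order $k$ with $\nu=\bar r/(1-\bar r)$ and $B=1/(\alpha(1-\bar r))$.
\end{lemma}

\begin{proof}
We need only consider $\mathcal D=\{z\ne0:\|z\|_2\le\rho\|z\|_1\}$, whose members have at least two nonzero entries. Let $\mathcal D_0$ be the part where equality holds. Moving a little mass from a smaller entry to a largest one keeps $\|z\|_1$ and increases $\|z\|_2$. By continuity, $\|\Phi z\|_2\ge\alpha\|z\|_2$ on $\mathcal D_0$. With $\phi_i$ the columns of $\Phi$, put
\[
Q(z)=\frac{\|z\|_2^2-\|\Phi z\|_2^2}{\|z\|_1^2-\|z\|_2^2}
=\frac{-\sum_{i\ne j}\langle\phi_i,\phi_j\rangle z_iz_j}{\sum_{i\ne j}|z_iz_j|},
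\qquad c=\frac{(1-\alpha^2)\rho^2}{1-\rho^2}.
\]
Then $Q\le c$ on $\mathcal D_0$.

By homogeneity and compactness, $Q$ attains its maximum on $\mathcal D$. Take a maximizer $z$ of smallest support and suppose $Q(z)>c$, so that $z\notin\mathcal D_0$. Multiply one nonzero entry of $z$ by $s>0$. Along this path $Q$ is a ratio of affine functions of $s$ with a local maximum at $s=1$, so it is constant. The path therefore never meets $\mathcal D_0$ and stays in $\mathcal D$. Its limit as $s\to0$ is a maximizer of smaller support, a contradiction.

Hence $(1+c)\|z\|_2^2\le c\|z\|_1^2+\|\Phi z\|_2^2$ on $\mathcal D$. Since $c/(1+c)=\bar\rho^2$, the first claim follows. For the second, insert $\|z\|_1\le\sqrt k\|z_S\|_2+\|z_{S^c}\|_1$ and rearrange.
\end{proof}

The corresponding fact for restricted isometries is known. It comes from the polytope method of Cai and Zhang \cite{CZ}; see also \cite{WZW,RZ}. We include a short proof.

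\begin{lemma}\label{rip}
If $t\ge2$ is an integer and $\delta_{tk}(\Phi)\le\delta<1$, then $\Phi$ has the robust null space property of order $k$ with $\nu=\delta/\sqrt{(t-1)(1-\delta^2)}$ and $B=(1-\delta)^{-1/2}$.
\end{lemma}

\begin{proof}
Assume $z_S\neq0$. Let $s=(t-1)k$, $h=\|z_{S^c}\|_1/s$, $U=S\cup\{j:|z_j|>h\}$ and $q=|U\setminus S|\le s$. The vector $z_{U^c}$ lies in the polytope of vectors $v$ supported on $U^c$ with $\|v\|_\infty\le h$ and $\|v\|_1\le(s-q)h$. Each vertex $v$ is $(s-q)$-sparse, so $\|v\|_2\le h\sqrt s$. Put $p=z_U/\|z_U\|_2$ and $\|\Phi p\|_2^2=1+a$. The principal submatrix of $\Phi^T\Phi-I$ on $U\cup\operatorname{supp}v$ has norm at most $\delta$, and $p\perp v$. Thus $|\langle\Phi p,\Phi v\rangle|\le\sqrt{\delta^2-a^2}\,\|v\|_2$. Expanding $\langle\Phi p,\Phi z\rangle$ now gives
\[
(1+a)\|z_U\|_2\le\sqrt{1+a}\,\|\Phi z\|_2+\sqrt{\delta^2-a^2}\,\|z_{S^c}\|_1/\sqrt s.
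\]
Finally $|a|\le\delta$, and $(\delta^2-a^2)/(1+a)^2\le\delta^2/(1-\delta^2)$ because $(a+\delta^2)^2\ge0$.
\end{proof}

\section{Main results}

Fix $\beta\in(0,1]$. Asymptotic statements refer to any sequence of triples $(k,M,N)$ with
\begin{equation}\label{regime}
k\to\infty,\qquad n:=N/k\to\infty,\qquad M/k=n^{\beta+o(1)},
\end{equation}
and hold from some point of the sequence on. Constants $C$ depend only on the fixed parameters, not on $k,M,N$ or $\Phi$.

\begin{definition}\label{classes}
Let $\mathcal C$ be either of the following classes of normalized $M\times N$ matrices, with the stated constant $\mu\in(0,1)$.

(W) Fix $b>0$ and $\alpha\in(0,1)$ with $r:=b\sqrt{1-\alpha^2}<1/2$. The class consists of the matrices with the $(b/\sqrt k,\alpha)$-robust width property, and $\mu=r/(1-r)$.

(I) Fix $\delta\in(0,1)$ and an integer $t\ge2/(1-\delta)$. The class consists of the matrices with $\delta_{tk}\le\delta$, and $\mu=\delta/\sqrt{(t-1)(1-\delta^2)}$.
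\end{definition}

By Lemmas \ref{self} and \ref{rip}, for each $\nu\in(\mu,1)$ there is a constant $B$ such that every $\Phi\in\mathcal C$ has the $(\nu,B)$-robust null space property of order $k$.

We need three more lemmas. Note that $x^*$ solves \eqref{P} exactly when $x^*-\xn$ minimizes
\[
F(z)=\tfrac12\|\Phi z\|_2^2-\langle\omega,\Phi z\rangle+\lambda\big(\|\xn+z\|_1-\|\xn\|_1\big).
\]
Part (ii) below combines the usual arguments for the two kinds of bounded noise \cite{HZ,WZW}.

\begin{lemma}\label{det}
Let $S$ index $k$ entries of $\xn$ of largest magnitude, and let $x^*$ solve \eqref{P}. Suppose $\omega=\omega_0+\omega_1$, where $\|(\Phi^T\omega_0)_S\|_\infty\le\kappa_1\lambda$ and $\|(\Phi^T\omega_0)_{S^c}\|_\infty\le\kappa_2\lambda$ with $\kappa_1,\kappa_2\in[0,1]$.

(i) If $\xn$ is $k$-sparse, then $2\lambda\sqrt k\,\|x^*-\xn\|_2\ge-\min F-\frac12\|\omega_1\|_2^2$.

(ii) If $\Phi$ has the $(\nu,B)$-robust null space property of order $k$ and $\zeta:=1-\kappa_2-(1+\kappa_1)\nu>0$, then
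\[
\|x^*-\xn\|_2\le C(\zeta,B)\Big(\frac{\sigma_k(\xn)}{\sqrt k}+\lambda\sqrt k+\frac{\|\omega_1\|_2^2}{\lambda\sqrt k}\Big).
\]
\end{lemma}

\begin{proof}
Let $z=x^*-\xn$. The triangle inequality gives
\[
F(z)\ge\tfrac12\|\Phi z\|_2^2-\|\omega_1\|_2\|\Phi z\|_2+\lambda\big[(1-\kappa_2)\|z_{S^c}\|_1-(1+\kappa_1)\|z_S\|_1-2\sigma_k(\xn)\big].
\]
In case (i) the right side is at least $-\frac12\|\omega_1\|_2^2-2\lambda\sqrt k\|z\|_2$. In case (ii), put $H=\|\omega_1\|_2+2B\lambda\sqrt k$. By \eqref{N1},
\begin{equation}\label{basic}
F(z)\ge\tfrac12\|\Phi z\|_2^2-H\|\Phi z\|_2+\zeta\lambda\|z_{S^c}\|_1-2\lambda\sigma_k(\xn).
\end{equation}
As $F(z)\le F(0)=0$, we get $\frac14\|\Phi z\|_2^2+\zeta\lambda\|z_{S^c}\|_1\le H^2+2\lambda\sigma_k(\xn)$. Now use \eqref{N2} together with $\|\Phi z\|_2\le\lambda\sqrt k+\|\Phi z\|_2^2/(4\lambda\sqrt k)$.
\end{proof}

Gaussian noise can be split in this way with $\kappa_1=0$, for all supports at once. Define
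\[
K_S(\tau)=\{v\in\R^M:(\Phi^Tv)_S=0,\ \|\Phi^Tv\|_\infty\le\tau\},\qquad D_s(\tau)=\max_{|S|=s}\dist(\omega,K_S(\tau)).
\]
We bound these distances by \v Sid\'ak's inequality and Gaussian concentration, a combination familiar from discrepancy theory \cite{Ro}.

\begin{lemma}\label{gauss}
If $\Phi$ is normalized, $\omega\sim\mathcal N(0,I_M)$, $\tau\ge1$ and $0\le s\le N$, then
\[
\E D_s(\tau)^2\le\min\Big\{M,\ 4\log\binom Ns+2s+8Ne^{-\tau^2/2}\Big\}.
\]
\end{lemma}

\begin{proof}
The bound $M$ holds because $0\in K_S(\tau)$. Fix $S$, and let $g$ be the orthogonal projection of $\omega$ onto $\{v:(\Phi^Tv)_S=0\}$, a subspace of codimension at most $s$. \v Sid\'ak's inequality \cite{Si} states that $\Pr(\max_j|X_j|\le\tau)\ge\prod_j\Pr(|X_j|\le\tau)$ for every centered Gaussian vector $X$. The entries of $\Phi^Tg$ have variance at most one. So, with $p=e^{-\tau^2/2}\le e^{-1/2}$,
\[
\Pr(g\in K_S(\tau))\ge(1-p)^N\ge e^{-2Np}.
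\]
Maurey's inequality \cite{Ma} states that $\E\exp(\dist(g,K)^2/4)\le1/\Pr(g\in K)$ for a standard Gaussian vector $g$ and a closed set $K$ in a Euclidean space. Since $\omega-g$ is independent of $g$ and orthogonal to the subspace,
\[
\E\exp\big(\dist(\omega,K_S(\tau))^2/4\big)\le2^{s/2}e^{2Np}.
\]
Sum over $S$ and apply Jensen's inequality.
\end{proof}

We next construct the extremal matrices. Fix $\gamma\in(0,\mu)$ and $\theta'\in(0,\beta)$, and put
\[
m=\lceil kn^{\theta'}\rceil,\qquad d=n^{-(\beta-\theta')/3},\qquad S=\{1,\dots,k\},\qquad T=S^c.
\]
A normalized random sign matrix with $N-k$ columns and at least $Cd^{-2}m\log(eN/m)$ rows has $\delta_{2m}\le d$ with positive probability \cite[Theorem 9.2]{FR}. By \eqref{regime}, we may fix a normalized $(M-k)\times(N-k)$ matrix $\Psi$, with columns indexed by $T$, such that $\delta_{2m}(\Psi)\le d$. Let $V$ be a $(k-1)\times k$ matrix with $V^TV=I-k^{-1}\one\one^T$. Define
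\begin{equation}\label{Phi}
\Phi z=\Big(c_1Vz_S,\ \ c_2\Psi z_T,\ \ \eta\Big(\sum_{i\in S}z_i+\gamma\sum_{j\in T}z_j\Big)\Big)\in\R^M .
\end{equation}
In case (W), take $\eta=k^{-1/4}$. In case (I), take $\eta=\sqrt{(1-\delta_*^2)/k}$, where $\delta_*\in(0,\delta)$ solves $\gamma=\delta_*/\sqrt{(t-1)(1-\delta_*^2)}$. The factors $c_1=\sqrt{(1-\eta^2)/(1-1/k)}$ and $c_2=\sqrt{1-\gamma^2\eta^2}$ make $\Phi$ normalized, and both tend to one.

The last row lets the coordinates in $T$ stand in for a signal on $S$, which lowers their effective penalty from $\lambda$ to $(1-\gamma)\lambda$. The same effect lies behind the incoherence factor in the tuning rule for support recovery \cite{Wa}.

\begin{lemma}\label{member}
The matrix \eqref{Phi} belongs to $\mathcal C$.
\end{lemma}

\begin{proof}
Consider unit vectors $z$ with $\|z\|_1\le C\sqrt k$, and put $u=k^{-1/2}\sum_{i\in S}z_i$ and $v=k^{-1/2}\sum_{j\in T}z_j$. Cut $z_T$ into blocks of $m$ entries in decreasing order of magnitude. The $\ell_2$-norms of all blocks but the first sum to at most $\|z\|_1/\sqrt m=o(1)$. Hence $\|\Psi z_T\|_2=\|z_T\|_2+o(1)$, and uniformly in such $z$,
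\begin{equation}\label{form}
\|\Phi z\|_2^2=1-u^2+k\eta^2(u+\gamma v)^2+o(1).
\end{equation}

\emph{Case (W).} Suppose $\|z\|_2=1$, $\|z\|_1<\sqrt k/b$ and $\|\Phi z\|_2<\alpha$. Since $u^2\le1$ and $k\eta^2\to\infty$, \eqref{form} gives $|u|\ge\sqrt{1-\alpha^2}-o(1)$ and $u+\gamma v=o(1)$. Therefore
\[
1/b>|u|+|v|\ge(1+1/\gamma)\sqrt{1-\alpha^2}-o(1).
\]
This is impossible, because $\gamma<\mu$ and $(1+1/\mu)\sqrt{1-\alpha^2}=1/b$.

\emph{Case (I).} Let $z$ be a $tk$-sparse unit vector and put $w=v/\sqrt{t-1}$. Then \eqref{form} reads
\[
\|\Phi z\|_2^2-1=-\delta_*^2u^2+2\delta_*\sqrt{1-\delta_*^2}\,uw+\delta_*^2w^2+o(1).
\]
Suppose $z$ has $fk$ nonzero entries in $S$, and put $g=(t-f)/(t-1)\ge1\ge f$. By Cauchy--Schwarz, $u=\sqrt f\,u'$ and $w=\sqrt g\,w'$ with $u'^2+w'^2\le1$. As a form in $(u',w')$, the quadratic part has trace $\delta_*^2(g-f)\ge0$ and determinant $-\delta_*^2fg\le0$. Its characteristic polynomial at $\delta_*$ equals
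\[
\delta_*^2\big[1-fg-\delta_*(g-f)\big]=\delta_*^2\,\frac{(1-f)\big(t(1-\delta_*)-1-f\big)}{t-1}\ge0,
\]
since $t(1-\delta_*)\ge2$. Both eigenvalues thus lie in $[-\delta_*,\delta_*]$, and $\delta_{tk}(\Phi)\le\delta_*+o(1)\le\delta$.
\end{proof}

With this matrix we use the signal and the test vectors
\begin{equation}\label{signal}
\xn=\gamma\frac mk\one_S,\qquad z^J=\one_J-\xn\qquad(J\subset T,\ |J|=m).
\end{equation}
They satisfy $\Phi z^J=(0,c_2\Psi\one_J,0)$, so $\|\Phi z^J\|_2^2\le2m$ and
\begin{equation}\label{test}
F(z^J)\le m+(1-\gamma)\lambda m-\langle\omega,\Phi z^J\rangle.
\end{equation}

Our upper bounds are uniform over signals, as in \cite{CM,HZ}. They have the form
\begin{equation}\label{G}
\|x^*-\xn\|_2\le Ck^{-1/2}\sigma_k(\xn)+\mathcal E\quad\text{for all }\xn\in\R^N\text{ and all solutions }x^*,
\end{equation}
where $\mathcal E$ may depend on $\Phi$ and $\omega$, but not on $\xn$. We can now state the main theorem.

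\begin{theorem}\label{main}
Assume \eqref{regime}, let $\mathcal C$ and $\mu$ be as in Definition \ref{classes}, and let $\omega\sim\mathcal N(0,I_M)$. Suppose $\lambda\ge\sqrt{2\log n}$ and $\lambda/\sqrt{2\log n}\to A<\infty$. Fix $\epsilon>0$ and put
\[
\theta=\min\{\beta,\ 1-A^2(1-\mu)^2\}.
\]
The following hold for the Lasso \eqref{P}.

(a) If $A>1/(1-\mu)$, every $\Phi\in\mathcal C$ satisfies \eqref{G} with $\E\,\mathcal E\le C\lambda\sqrt k$.

(b) If $A\le1/(1-\mu)$, every $\Phi\in\mathcal C$ satisfies \eqref{G} with $\E\,\mathcal E\le\lambda\sqrt k\,n^{\theta+\epsilon}$.

(c) If $A<1/(1-\mu)$, there are nonrandom $\Phi\in\mathcal C$ and $k$-sparse $\xn$ such that, with probability tending to one, every solution satisfies $\|x^*-\xn\|_2\ge\lambda\sqrt k\,n^{\theta-\epsilon}$.

For the class (W), the critical value is $1/(1-\mu)=(1-r)/(1-2r)$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} The upper bounds. Fix $\kappa_2\in(0,1-\mu)$ and $\nu\in(\mu,1-\kappa_2)$. Given $\xn$, apply Lemma \ref{det}(ii) with $\kappa_1=0$, taking for $\omega_0$ the point of $K_S(\kappa_2\lambda)$ nearest to $\omega$, where $S$ is the set in that lemma. This gives \eqref{G} with
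\[
\mathcal E=C\Big(\lambda\sqrt k+\frac{D_k(\kappa_2\lambda)^2}{\lambda\sqrt k}\Big).
\]
Since $\log\binom Nk\le k\log(en)$, Lemma \ref{gauss} yields
\begin{equation}\label{ED}
\E D_k(\kappa_2\lambda)^2\le Ck\lambda^2+k\,n^{\min\{\beta,\,1-A^2\kappa_2^2\}+o(1)}.
\end{equation}
For (a), choose $\kappa_2>1/A$. For (b), choose $\kappa_2$ close enough to $1-\mu$.

\textbf{Step 2:} Many columns exceed the lowered penalty. In case (c) we have $\theta>0$. Choose $\theta'$ with $\max\{0,\theta-\epsilon\}<\theta'<\theta$, and then $\gamma\in(0,\mu)$ with $\theta'<1-A^2(1-\gamma)^2$. Take $\Phi$ and $\xn$ from \eqref{Phi} and \eqref{signal}. By Lemma \ref{member}, $\Phi\in\mathcal C$.

Let $\xi\in\R^{M-k}$ be the middle block of $\omega$. The variables $g_j=(\Psi^T\xi)_j$, $j\in T$, are standard Gaussian, with correlations at most $d$ in absolute value. Put $\tau=((1-\gamma)\lambda+3)/c_2$, let $p=\Pr(g_j>\tau)$, and let $X$ count the indices with $g_j>\tau$. As $p$ is of order $\tau^{-1}e^{-\tau^2/2}$,
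\[
\E X=(N-k)p=k\,n^{1-A^2(1-\gamma)^2+o(1)},\qquad\text{so}\quad\E X/m\to\infty.
\]
For a standard Gaussian pair with correlation $\varrho$, the derivative in $\varrho$ of the probability that both entries exceed $\tau$ is $e^{-\tau^2/(1+\varrho)}/(2\pi\sqrt{1-\varrho^2})$ \cite{Pl}. Hence, for $i\ne j$,
\[
\Pr(g_i>\tau,\ g_j>\tau)-p^2\le d\,e^{-\tau^2+d\tau^2}\le Cd\tau^2e^{d\tau^2}p^2=o(p^2),
\]
because $d$ is a negative power of $n$ and $\tau^2=O(\log n)$. Thus $\operatorname{Var}X=o((\E X)^2)$. By Chebyshev's inequality, $X\ge m$ with probability tending to one.

\textbf{Step 3:} The lower bound. When $X\ge m$, let $J$ consist of $m$ indices with $g_j>\tau$. Then $\langle\omega,\Phi z^J\rangle\ge c_2\tau m$, and \eqref{test} gives $\min F\le-2m$. Since $\lambda^2\ge2\log n$, Lemma \ref{gauss} gives
\[
\E D_k(\lambda)^2\le4k\log(en)+10k=o(m).
\]
So $D_k(\lambda)^2\le2m$ with probability tending to one. On the intersection of these events, apply Lemma \ref{det}(i) with $\kappa_1=0$, $\kappa_2=1$ and $\omega_0$ the point of $K_S(\lambda)$ nearest to $\omega$. Every solution satisfies
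\[
\|x^*-\xn\|_2\ge\frac m{2\lambda\sqrt k}\ge\lambda\sqrt k\,\frac{n^{\theta'}}{2\lambda^2}\ge\lambda\sqrt k\,n^{\theta-\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
If $k=N^{o(1)}$, the universal choice $\lambda=\sqrt{2\log N}$ has $A=1$, so (c) applies to every class in Definition \ref{classes}. For example, $\delta_{3k}\le1/3$ gives $\mu=1/4$ and the critical value $A=4/3$. With $M=\lceil\sqrt N\,\rceil$ and the universal choice, the worst-case expected error on $k$-sparse vectors is then $N^{7/16+o(1)}$. The examples for (I) also have $\delta_{2k}\le\delta$, so failure persists under that condition. We do not determine the critical value for $t<2/(1-\delta)$.
\end{remark}

\begin{remark}
The examples also have large prediction error. Let $z=x^*-\xn$ in Step 3, and use the splitting of Step 1 in \eqref{basic}. This gives $H\|\Phi z\|_2\ge-F(z)\ge2m$. By \eqref{ED} and Markov's inequality, $H^2\le kn^{\theta+\epsilon}$ with probability tending to one, for $\kappa_2$ close to $1-\mu$. Hence $\|\Phi z\|_2^2\ge kn^{\theta-3\epsilon}$. Yet \eqref{N1} with $\nu<1$ implies the compatibility condition with cone constant one. That condition, shown necessary in \cite{Bel}, is therefore not sufficient at these tuning levels. In the other direction, the sufficiency of the factor $1/(1-\mu)$ for prediction of a fixed sparse signal, with $\log N$ in place of $\log n$, follows from \eqref{N1} and \cite[(1.9)]{Bel}.
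\end{remark}

The same matrices settle the bounded noise model of \cite{HZ}. There the noise can also act on the support, and the critical ratio of $\lambda$ to the noise level rises from $1/(1-\mu)$ to $(1+\mu)/(1-\mu)$.

\begin{theorem}\label{bounded}
Assume \eqref{regime}, let $\mathcal C$ and $\mu$ be as in Definition \ref{classes}, and fix $\kappa\in(0,1)$ and $\epsilon>0$. The following hold for \eqref{P} with any $\lambda>0$.

(a) If $\kappa<\frac{1-\mu}{1+\mu}$, then \eqref{G} holds with $\mathcal E=C\lambda\sqrt k$ whenever $\Phi\in\mathcal C$ and $\|\Phi^T\omega\|_\infty\le\kappa\lambda$.

(b) If $\kappa>\frac{1-\mu}{1+\mu}$, there are $\Phi\in\mathcal C$, a $k$-sparse $\xn$ and $\omega$ with $\|\Phi^T\omega\|_\infty\le\kappa\lambda$ such that every solution satisfies $\|x^*-\xn\|_2\ge\lambda\sqrt k\,n^{\beta-\epsilon}$.
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{det}(ii) with $\omega_1=0$, $\kappa_1=\kappa_2=\kappa$ and $\nu$ close to $\mu$.

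For (b), choose $\gamma\in(0,\mu)$ with $a:=\kappa(1+\gamma)-(1-\gamma)>0$, and $\theta'\in(0,\beta)$ with $\theta'>\beta-\epsilon$. Use \eqref{Phi} and \eqref{signal} with any $J$. Scaling $\xn,\omega,\lambda$ by a common factor scales the solutions, so we may take $\lambda=2/a$.

\textbf{Step 1:} The vector $z^J$ minimizes the $\ell_1$-norm on $z^J+\ker\Phi$. If $\Phi h=0$, then $h_S$ is constant, and the last row gives $\|h_S\|_1\le\gamma\|h_T\|_1$. Also $\Psi h_T=0$. Lemma \ref{rip}, applied to $\Psi$ with order $m$ and $t=2$, gives $\|h_J\|_1\le d(1-d^2)^{-1/2}\|h_{T\setminus J}\|_1$. Since $d\to0$,
\[
\|z^J+h\|_1-\|z^J\|_1\ge(1-\gamma)\|h_{T\setminus J}\|_1-(1+\gamma)\|h_J\|_1\ge0.
\]

\textbf{Step 2:} Choose the noise. By Step 1 and linear programming duality, there is $\omega$ with $\|\Phi^T\omega\|_\infty\le\kappa\lambda$ and $\langle\omega,\Phi z^J\rangle=\kappa\lambda\|z^J\|_1=\kappa\lambda(1+\gamma)m$. Then \eqref{test} gives $\min F\le m-a\lambda m=-m$. By Lemma \ref{det}(i) with $\omega_1=0$, the error is at least $m/(2\lambda\sqrt k)\ge(a^2/8)\lambda\sqrt k\,n^{\theta'}$.
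\end{proof}

\begin{remark}
For (W), the condition in (a) reads $\rho\sqrt{k(1-\alpha^2)}<(1-\kappa)/2$. This relaxes the restriction in \eqref{Z2} by the factor $\sqrt{1-\alpha^2}$, and (b) shows that the factor is best possible. For (I), the bound in \cite{RZ} assumes $\lambda\ge2\frac{1+\mu}{1-\mu}\|\Phi^T\omega\|_\infty$. For the convex vector Lasso, the factor $2$ can thus be replaced by any number above $1$, and by no number below $1$.
\end{remark}

Without normalization, \eqref{Z2} cannot be improved for any choice of the parameters. The next statement is not asymptotic.

\begin{theorem}\label{general}
Fix $k\ge1$, $\kappa\in(0,1)$ and $\rho,\alpha>0$. Suppose that finite constants $C_0,C_1\ge0$ make \eqref{Z1} true for all matrices, of all sizes, with the $(\rho,\alpha)$-robust width property, all $\xn$, all $\lambda>0$ and $\omega$ with $\|\Phi^T\omega\|_\infty\le\kappa\lambda$, and all solutions of \eqref{P}. Then
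\[
\rho\sqrt k<\frac{1-\kappa}2\qquad\text{and}\qquad C_0\ge\Big(\frac{1-\kappa}{2\rho}-\sqrt k\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
It suffices to show that $C_0s\ge1$ for every $s>\max\{0,\frac{1-\kappa}{2\rho}-\sqrt k\}$. For such $s$, choose $\ell$ with
\[
\max\{1/\rho,\ \sqrt k+s\}<\ell<2(\sqrt k+s)/(1-\kappa).
\]
Let $z\in\R^{k+2q}$ have $k$ entries $k^{-1/2}$, then $q$ entries $s/q$, then $q$ entries $(\ell-\sqrt k-s)/q$. For large $q$ we have $1\le\|z\|_2<\rho\ell=\rho\|z\|_1$. Let $U$ be the set of the first $k+q$ indices, and put $v=(1+\kappa)\one_U-(1-\kappa)\one_{U^c}$. Then $\langle v,z\rangle=2(\sqrt k+s)-(1-\kappa)\ell>0$.

Let $\Pi$ be the orthogonal projection onto $z^\perp$. The compact set $\{x:\|x\|_2=1,\ \rho\|x\|_1\le1\}$ misses the line through $z$. Hence $\Lambda\|\Pi x\|_2\ge\alpha$ on this set for some $\Lambda>0$. Given $\lambda>0$, let $\Phi$ be the positive square root of
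\[
\Lambda^2\Pi+\lambda\,vv^T/\langle v,z\rangle .
\]
It is invertible and has the $(\rho,\alpha)$-robust width property. Choose $\omega$ with $\Phi^T\omega=\kappa\lambda\one$, and put $\xn=-z_U$ and $x^*=z_{U^c}$. Then
\[
\Phi^T(y-\Phi x^*)=\kappa\lambda\one-\lambda v=\lambda(\one_{U^c}-\one_U)\in\lambda\,\partial\|x^*\|_1,
\]
so $x^*$ solves \eqref{P}. As $\sigma_k(\xn)\le s$, \eqref{Z1} gives $1\le\|z\|_2\le C_0s+C_1\lambda$. Let $\lambda\to0$.
\end{proof}

Finally, we check that the Dantzig selector has no such transition on these classes. Bounds of this kind go back to \cite{CT,YZ}. We prove the form needed for comparison with Theorem \ref{main}.

\begin{theorem}\label{dantzig}
Assume \eqref{regime}, let $\Phi\in\mathcal C$ and $\omega\sim\mathcal N(0,I_M)$. For every $\lambda\ge\sqrt{2\log n}$, the Dantzig selector \eqref{D} satisfies \eqref{G} with $\E\,\mathcal E\le C\lambda\sqrt k$.
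\end{theorem}

\begin{proof}
\textbf{Step 1:} Find a feasible point near $\xn$. Let $h$ solve \eqref{P} with data $\omega$ in place of $y$. Its optimality condition gives $\|\Phi^T(\omega-\Phi h)\|_\infty\le\lambda$, so $\xn+h$ is feasible for \eqref{D}. Put $D=D_0(\lambda-1/\lambda)$. Lemma \ref{gauss} gives $\E D^2\le8ek$. Comparing $h$ with $0$, we get
\[
\tfrac12\|\Phi h\|_2^2+\lambda\|h\|_1\le\langle\omega,\Phi h\rangle\le(\lambda-1/\lambda)\|h\|_1+D\|\Phi h\|_2.
\]
Therefore $\|\Phi h\|_2\le2D$ and $\|h\|_1\le\lambda D^2/2$.

\textbf{Step 2:} Argue as in \cite[Theorem 2]{HZ}. Let $z=x^*-\xn-h$ and $\sigma=\sigma_k(\xn)+\|h\|_1$, and let $S$ index $k$ entries of $\xn$ of largest magnitude. Minimality of $x^*$ gives $\|z_{S^c}\|_1\le\|z_S\|_1+2\sigma$. By \eqref{N1} with $\nu<1$, we obtain $\|z\|_1\le C(\sigma+\sqrt k\|\Phi z\|_2)$. Feasibility of both points gives $\|\Phi z\|_2^2\le2\lambda\|z\|_1$. Hence $\|z\|_1+\sqrt k\|\Phi z\|_2\le C(\sigma+\lambda k)$. Applying \eqref{N2} to $z+h$ proves \eqref{G} with $\mathcal E=C(\lambda\sqrt k+\lambda D^2/\sqrt k+D)$, whose mean is $O(\lambda\sqrt k)$.
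\end{proof}

\begin{thebibliography}{99}

\bibitem{Bel} P.~C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

\bibitem{BLT} P.~C. Bellec, G. Lecu\'e, A.~B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, Ann. Statist. 46 (2018) 3603--3642.

\bibitem{BRT} P.~J. Bickel, Y. Ritov, A.~B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705--1732.

\bibitem{CM} J. Cahill, D.~G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.

\bibitem{CZ} T.~T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014) 122--132.

\bibitem{CT} E. Cand\`es, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35 (2007) 2313--2351.

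\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{LS} G. Lecu\'e, Z. Shang, Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method, arXiv:2610.30622.

\bibitem{Ma} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188--197.

\bibitem{Ol} R.~I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.

\bibitem{Pl} R.~L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954) 351--360.

\bibitem{Ro} T. Rothvoss, Constructive discrepancy minimization for convex sets, SIAM J. Comput. 46 (2017) 224--234.

\bibitem{Si} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626--633.

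\bibitem{vdG} S. van de Geer, On tight bounds for the Lasso, arXiv:1804.00989.

\bibitem{Wa} M.~J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inform. Theory 55 (2009) 2183--2202.

\bibitem{WZW} W. Wang, F. Zhang, J. Wang, Low-rank matrix recovery via regularized nuclear norm minimization, Appl. Comput. Harmon. Anal. 54 (2021) 1--19.

\bibitem{YZ} F. Ye, C.-H. Zhang, Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls, J. Mach. Learn. Res. 11 (2010) 3519--3540.

\bibitem{HZ} H. Zhang, On robust width property for Lasso and Dantzig selector, arXiv:1501.03643.

\bibitem{RZ} R.~Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.

\end{thebibliography}

\end{document}
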